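# A Short Consistency Proof for Gaussian Kernel Discriminant Analysis With Case-Specific Bandwidths

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ghosh's case-specific kernel classifier labels each observation with the bandwidth that maximizes a studentized difference of two density estimates. The search interval is determined by the first and the $k$th nearest neighbors of that observation. His theorem states that, for the Gaussian kernel and continuous class densities, the misclassification rate converges to the Bayes risk if $k\to\infty$ and $k/n\to0$. We give a short, self-contained proof based on elementary inequalities for the kernel weights and one variance computation. Under the same assumptions, we also prove almost sure convergence for two classes, and convergence in mean for both multiclass versions of the rule.**

***Index Terms*—Bandwidth, Bayes risk, consistency, kernel smoothing, maximal inequality, nearest neighbor.**

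## I. Introduction

Kernel discriminant analysis replaces the unknown densities in the Bayes rule by kernel estimates. Consider $J$ classes with priors $\pi_j>0$ and continuous densities $f_j$ on $R^d$, and an independent and identically distributed (i.i.d.) training sample $(\mathbf x_i,c_i)$, $i=1,\ldots,n$, with $n_j$ observations from class $j$. Let $K$ be the standard Gaussian density, and write
$$K_h(\mathbf u)=h^{-d}K(\mathbf u/h),\qquad \hat f_{jh}(\mathbf x)=\frac1{n_j}\sum_{i:c_i=j}K_h(\mathbf x-\mathbf x_i),\qquad \hat\pi_j=\frac{n_j}{n}.$$
With bandwidth $h$, an observation $\mathbf x$ is assigned to the class that maximizes $\hat\pi_j\hat f_{jh}(\mathbf x)$.

The evidence for this decision varies with both $\mathbf x$ and $h$. Multiscale methods [9] aggregate it over many bandwidths, and a case-specific neighborhood size is used in [6]. Ghosh [7] proposed using, at each $\mathbf x$, the bandwidth that gives the strongest evidence. His Theorem 1 asserts that the resulting rule is Bayes risk consistent. The proof is deferred to a technical report [8], which is the only earlier proof known to us. We could not obtain that report, so we cannot compare the two arguments line by line or exclude an overlap.

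The difficulty is that the selected bandwidth depends on the labels, and that it may be small enough for a single neighbor to decide the outcome. Related nearest neighbor rules were analyzed by Balsubramani *et al.* [1] and by Cai and Wei [2]. They compare a standardized vote with a threshold of order $\sqrt{\log n}$, which a vote of the wrong sign is unlikely to exceed. Here $k$ may grow arbitrarily slowly, and the evidence need not reach such a threshold. The uniform-in-bandwidth bounds of Einmahl and Mason [5] also involve a logarithmic factor.

Our proof has two ingredients. The first is a deterministic inequality, which shows that strong evidence requires a large total kernel weight. The second is that the density estimates are consistent at any small random bandwidth with a large total weight. Consistency for data-dependent bandwidths is classical (see Devroye and Penrod [4]). We prove the case we need by the standard device of bounding a supremum by the integral of a derivative. No discretization, exponential inequality, normal approximation, or empirical process theory is needed. Section II contains the whole proof, and Sections III and IV give extensions.

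## II. Consistency of the Case-Specific Choice of $h$

Let $\mathbf x^{(k)}$ be the $k$th nearest neighbor of $\mathbf x$, and put $h_{\rm L}=\|\mathbf x-\mathbf x^{(1)}\|/3$ and $h_{\rm U}=\|\mathbf x-\mathbf x^{(k)}\|/3$. For $J=2$, the evidence at bandwidth $h$ is defined in [7] as
$$\alpha_h=\frac{|n_1\hat f_{1h}(\mathbf x)-n_2\hat f_{2h}(\mathbf x)|}{\sqrt{n_1^2\hat s_{1h}^2(\mathbf x)+n_2^2\hat s_{2h}^2(\mathbf x)}},$$
where $\hat s_{jh}^2(\mathbf x)$ is the usual unbiased estimate of the variance of $\hat f_{jh}(\mathbf x)$. Let $h_{\mathbf x}$ be any measurable maximizer of $\alpha_h$ on $[h_{\rm L},h_{\rm U}]$, and let $\delta^*(\mathbf x)=\arg\max_j\hat\pi_j\hat f_{jh_{\mathbf x}}(\mathbf x)$. We write $\Delta_n$ for the misclassification probability of $\delta^*$ given the training sample, and $\Delta^*$ for the Bayes risk.

*Theorem 1 (Ghosh [7]):* Let $J=2$, let $K$ be Gaussian, and let $f_1,f_2$ be continuous. If $k\to\infty$ and $k/n\to0$, then $E|\Delta_n-\Delta^*|\to0$. In particular, $\Delta_n\xrightarrow{P}\Delta^*$ and $E\Delta_n\to\Delta^*$.

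We condition on the sequence of labels. By the strong law and bounded convergence, we may then treat the $n_j$ as nonrandom, with $\hat\pi_j\to\pi_j$ and $n_*=\min_jn_j\ge2$.

Put $f=\sum_j\pi_jf_j$, fix $\mathbf x$ with $f(\mathbf x)>0$, and let $p(j|\mathbf x)=\pi_jf_j(\mathbf x)/f(\mathbf x)$. With $\gamma=(2\pi)^{d/2}$, define
$$w_i(h)=e^{-\|\mathbf x-\mathbf x_i\|^2/2h^2},\qquad W_j(h)=\sum_{i:c_i=j}w_i(h)=\gamma n_jh^d\hat f_{jh}(\mathbf x).$$
The *total weight* $W(h)=\sum_jW_j(h)$ increases with $h$. After cancelling common factors, we have
$$\alpha_h=\frac{|W_1-W_2|}{\sqrt{V_1+V_2}},\qquad V_j=\frac{n_j}{n_j-1}\sum_{i:c_i=j}\Big(w_i-\frac{W_j}{n_j}\Big)^2.$$
Almost surely the distances are distinct, so $V_j>0$. The first lemma relates the evidence to the total weight.

*Lemma 1:* Let $\kappa=e^{-9/2}$. Then $W(h_{\rm U})\ge\kappa k$, and for every $h\ge h_{\rm L}$,
$$\alpha_h\ge\frac{|W_1-W_2|}{W}\sqrt{\frac W2},\tag{1}$$
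$$W\ge\frac\kappa2\min\{\alpha_h,n_*\}.\tag{2}$$

*Proof:* At $h_{\rm U}$, each of the first $k$ neighbors has weight at least $\kappa$. Inequality (1) follows from $V_j\le2\sum_{c_i=j}w_i^2\le2W_j$. For (2), suppose that $W<\kappa n_*/2$. The mean weight in each class is then below $\kappa/2$, whereas the nearest neighbor has weight at least $\kappa$. Its term alone gives $V_1+V_2\ge\kappa^2/4$, so $\alpha_h\le2W/\kappa$. ∎

The second lemma allows the bandwidth to depend on the data in any way.

*Lemma 2:* Let $H=H_n>0$ be a random bandwidth.

(a) If $W(H)\xrightarrow{P}\infty$, then $nH^d\xrightarrow{P}\infty$.

(b) If $H\xrightarrow{P}0$ and $nH^d\xrightarrow{P}\infty$, then $\hat f_{jH}(\mathbf x)\xrightarrow{P}f_j(\mathbf x)$ for each $j$. Consequently, $W_j(H)/W(H)\xrightarrow{P}p(j|\mathbf x)$.

*Proof:* Let $m_j(h)=E\hat f_{jh}(\mathbf x)=\int K_h(\mathbf u)f_j(\mathbf x-\mathbf u)\,d\mathbf u$. Outside any ball around $\mathbf 0$, both the integral and the supremum of $K_h$ tend to $0$ as $h\to0$. By continuity, $m_j(h)\to f_j(\mathbf x)$. Since also $m_j(h)\le h^{-d}$, the number $B=\max_j\sup_{h>0}m_j(h)$ is finite. Fix $M>0$ and put $a=(M/n)^{1/d}$.

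(a) We have $EW(a)\le\gamma BM$, so $W(a)$ is bounded in probability. Hence $P(nH^d\le M)\le P\{W(H)\le W(a)\}\to0$.

(b) Let $Z(h)=\hat f_{jh}(\mathbf x)-m_j(h)$ and $C=\sup_{\mathbf t}(\|\mathbf t\|^2-d)^2K(\mathbf t)<\infty$. Then
$$\{\partial_hK_h(\mathbf u)\}^2=h^{-2}\big(\|\mathbf u/h\|^2-d\big)^2K_h(\mathbf u)^2\le Ch^{-d-2}K_h(\mathbf u).$$
This derivative is bounded for $h\ge a$, so we may differentiate under the expectation. Thus $Z'(h)$ is a centered average of $n_j$ i.i.d. terms, and $EZ'(h)^2\le CBh^{-d-2}/n_j$. Since $Z(h)\to0$ as $h\to\infty$,
$$E\sup_{h\ge a}|Z(h)|\le\int_a^\infty E|Z'(h)|\,dh\le\frac2d\sqrt{\frac{CB}{n_ja^d}}=\frac2d\sqrt{\frac{CB}{\hat\pi_jM}}.\tag{3}$$
Now $P(H<a)\to0$ and $M$ is arbitrarily large, so Markov's inequality gives $Z(H)\xrightarrow{P}0$. Finally, $m_j(H)\xrightarrow{P}f_j(\mathbf x)$ because $H\xrightarrow{P}0$. ∎

The theorem follows by applying Lemma 2 twice.

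*Proof of Theorem 1:* Fix $\mathbf x$ with $\pi_1f_1(\mathbf x)\ne\pi_2f_2(\mathbf x)$. Every ball around $\mathbf x$ has positive probability under $f$. Since $k/n\to0$, the law of large numbers gives $h_{\mathbf x}\le h_{\rm U}\xrightarrow{P}0$.

As $W(h_{\rm U})\ge\kappa k\to\infty$, Lemma 2 applies to $h_{\rm U}$. At this bandwidth, $|W_1-W_2|/W$ therefore converges in probability to $|p(1|\mathbf x)-p(2|\mathbf x)|>0$. By (1) and the definition of $h_{\mathbf x}$,
$$\alpha_{h_{\mathbf x}}\ge\alpha_{h_{\rm U}}\xrightarrow{P}\infty.$$
Now (2) gives $W(h_{\mathbf x})\xrightarrow{P}\infty$, so Lemma 2 applies to $h_{\mathbf x}$ as well. Hence $\delta^*(\mathbf x)$ is the Bayes decision with probability tending to one.

It remains to integrate. We have
$$\Delta_n-\Delta^*=\int\Big\{\max_j\pi_jf_j(\mathbf x)-\pi_{\delta^*(\mathbf x)}f_{\delta^*(\mathbf x)}(\mathbf x)\Big\}\,d\mathbf x.\tag{4}$$
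The integrand lies between $0$ and $f(\mathbf x)$, and it vanishes where $\pi_1f_1=\pi_2f_2$. At every other $\mathbf x$, its expectation has just been shown to tend to $0$. Fubini's theorem and dominated convergence complete the proof. ∎

## III. More Than Two Populations

Two multiclass rules are proposed in [7], where their consistency is stated without proof. The *pairwise method* applies the two-class rule to the observations from each pair of classes and takes a majority vote. The *combined method* uses all the observations and replaces $\alpha_h$ by
$$\alpha_h^*=\max_i\min_{j\ne i}\frac{W_i-W_j}{\sqrt{V_i+V_j}}.$$

*Theorem 2:* Let $J\ge2$, let $K$ be Gaussian, and let the $f_j$ be continuous. If $k\to\infty$ and $k/n\to0$, then $E|\Delta_n-\Delta^*|\to0$ for both methods.

Fix $\mathbf x$ with $f(\mathbf x)>0$, and call a class *optimal* if it maximizes $\pi_jf_j(\mathbf x)$. By (4), it suffices to show that an optimal class is selected with probability tending to one.

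### A. Proof for the Pairwise Method

By the proof of Theorem 1, with probability tending to one, every optimal class defeats every nonoptimal class. Suppose that $s$ classes are optimal. Each of them then receives at least $J-s$ votes, and any other class receives at most $J-s-1$. ∎

### B. Proof for the Combined Method

Lemma 2 and the bound $W(h_{\rm U})\ge\kappa k$ hold for any $J$. Inequality (2) holds for $\alpha_h^*$, because for each $i$ we can choose $j\ne i$ so that the nearest neighbor belongs to class $i$ or class $j$. It is therefore enough to prove that $\alpha^*_{h_{\mathbf x}}\xrightarrow{P}\infty$.

Let $b$ be an optimal class. Since $\alpha_h^*\ge0$ and $V_b+V_j\le2W$,
$$\alpha_h^*\ge\frac{W_b-\max_{j\ne b}W_j}{\sqrt{2W}}.\tag{5}$$
If $b$ is the only optimal class, we take $h=h_{\rm U}$ and argue as before. To allow for ties, we use several widely separated bandwidths.

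Fix an integer $r$, and put $h_l=(t^l/n)^{1/d}$ for $l=1,\ldots,r$. For fixed $t$, and for all $j$ and $l$,
$$t^r/k\to0,\qquad t^{l/2}\{\hat\pi_jm_j(h_l)-\pi_jf_j(\mathbf x)\}\to0.$$
Let $t=t_n\to\infty$ slowly enough that these limits persist. With probability tending to one, all the $h_l$ lie in $[h_{\rm L},h_{\rm U}]$. Indeed, $W(h_r)=O_P(t^r)$ while $W(h_{\rm U})\ge\kappa k$. Also, the ball of radius $h_1$ around $\mathbf x$ has probability of order $t/n$ under $f_b$, so it contains an observation with probability tending to one.

Define
$$U_{jl}=t^{-l/2}\{W_j(h_l)-\gamma t^l\pi_jf_j(\mathbf x)\}.$$
By the choice of $t$, $EU_{jl}\to0$. Since $w_i(h)^2=w_i(h/\sqrt2)$, the variance of $U_{jl}$ tends to $2^{-d/2}\gamma\pi_jf_j(\mathbf x)$. Different classes are independent, and for $l<l'$ the bounds $0\le w_i\le1$ give
$$|{\rm Cov}(U_{jl},U_{jl'})|\le t^{-(l+l')/2}EW_j(h_l)=O(t^{-1/2}).$$
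The centered summands are bounded by $t^{-1/2}$. By the Lindeberg central limit theorem, the $U_{jl}$ converge jointly in distribution to independent centered normal variables, possibly degenerate, with the above variances.

By (5) and the optimality of $b$,
$$\alpha^*_{h_l}\ge\frac{U_{bl}-\max_{j\ne b}U_{jl}}{\sqrt{2W(h_l)/t^l}},\qquad\text{where }W(h_l)/t^l\xrightarrow{P}\gamma f(\mathbf x).$$
These $r$ lower bounds converge jointly to i.i.d. variables. Their common law does not depend on $r$, and it is unbounded above because $f_b(\mathbf x)>0$. Thus, for every $T$, there is a $q<1$ not depending on $r$ such that $\limsup_nP(\alpha^*_{h_{\mathbf x}}\le T)\le q^r$. Letting $r\to\infty$ finishes the proof. ∎

## IV. More on the Two-Class Theorem

### A. Almost Sure Convergence

The mode of convergence is not specified in [7]. Almost sure convergence also holds, with no further condition on $k$. We obtain it by the familiar method of concentrating an integrated error (see [3]). We use McDiarmid's inequality [10]: if a function $\Psi$ of $N$ independent variables changes by at most $c$ when any one of them is altered, then $P(\Psi\ge E\Psi+\epsilon)\le\exp\{-2\epsilon^2/(Nc^2)\}$.

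*Theorem 3:* Under the assumptions of Theorem 1, if the training samples are the initial segments of one i.i.d. sequence, then $\Delta_n\to\Delta^*$ almost surely.

*Proof:* The quantities $B$, $Z$, and $W$ are now regarded as functions of $\mathbf x$ as well. For positive integers $R$ and $M$, let $a=(M/n)^{1/d}$ and
$$A=\{\mathbf x:\|\mathbf x\|\le R,\ B(\mathbf x)\le R,\ \pi_1f_1(\mathbf x)\ne\pi_2f_2(\mathbf x)\},\qquad\Psi_n=\int_A\sup_{h\ge a}|Z(h)|\,d\mathbf x.$$
By (3), $E\Psi_n\le C_R(\hat\pi_jM)^{-1/2}$ for a constant $C_R$.

The function $\sup_{h\ge a}K_h(\mathbf u)$ is at most a constant multiple of $\max\{a,\|\mathbf u\|\}^{-d}$. Its integral over any translate of $A$ is therefore $O(\log n)$, uniformly in the translate. So altering one observation changes $\Psi_n$ by $O(n^{-1}\log n)$, and McDiarmid's bound is summable in $n$.

Almost surely, the following statements hold for all $R$, $M$, and $j$.

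1. $\limsup_n\Psi_n\le C_R(\pi_jM)^{-1/2}$, by the Borel–Cantelli lemma.
2. $h_{\rm U}(\mathbf x)\to0$ for all $\mathbf x\in A$, by the strong law applied to balls with rational centers and radii.
3. $\int W(a)\,d\mathbf x=\gamma M$, by direct integration.

Fix a training sequence with these properties. If $A$ has positive volume, draw $\mathbf x$ uniformly from $A$. The argument of Section II now applies with all probabilities referring to $\mathbf x$. Statement 1 replaces (3), statement 2 gives $h_{\rm U}\to0$, and statement 3 replaces the bound on $EW(a)$. Hence the subset of $A$ on which $\delta^*$ differs from the Bayes rule has volume tending to $0$. The integrand in (4) is bounded by the integrable function $f$, so letting $R\to\infty$ gives the result. ∎

### B. Discontinuous Densities

Continuity was used only to show that $m_j(h)\to f_j(\mathbf x)$ and that balls around $\mathbf x$ have positive probability. For any integrable $f_j$, the Gaussian average $m_j(h)$ converges to $f_j(\mathbf x)$ at every Lebesgue point [11, Ch. I, Th. 1.25]. Almost every $\mathbf x$ is a Lebesgue point of both densities, and at such a point $f(\mathbf x)>0$ implies the second property. Thus Theorems 1 and 3 hold for arbitrary densities.

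### C. Computational Variants

In [7], the maximization is carried out on a finite grid. The proof of Theorem 1 compares $h_{\mathbf x}$ only with $h_{\rm U}$. It therefore applies to any grid in $[h_{\rm L},h_{\rm U}]$ that contains $h_{\rm U}$.

The data in [7] are also standardized by the pooled dispersion matrix. Theorem 1 remains valid under this standardization if both populations have finite second moments. The matrix then converges almost surely to a positive definite limit, which we may take to be the identity after a linear change of variables. Standardization thus changes all distances by a factor between $1/\rho$ and $\rho$, where $\rho=\rho_n\to1$. Marking the new quantities with a tilde, we have
$$\tilde h_{\rm U}\le\rho h_{\rm U},\qquad W_j(h/\rho)\le\tilde W_j(h)\le W_j(\rho h).$$
Suppose that $H\xrightarrow{P}0$ and $\tilde W(H)\xrightarrow{P}\infty$. Lemma 2(a) at $\rho H$ gives $nH^d\xrightarrow{P}\infty$. Lemma 2(b) at $\rho H$ and $H/\rho$ then gives $\tilde W_j(H)/\tilde W(H)\xrightarrow{P}p(j|\mathbf x)$. Lemma 1 is deterministic, so the rest of the proof is unchanged.

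## V. Concluding Remarks

The proof never locates the maximizer $h_{\mathbf x}$. It uses only the fact that $h_{\mathbf x}$ gives at least as much evidence as $h_{\rm U}$. That evidence diverges, and by (2) it cannot do so unless the total weight also diverges. Inequality (3) then controls all sufficiently large bandwidths at once, at the same rate as the variance bound for a single bandwidth. This is why $k$ may tend to infinity arbitrarily slowly. We have not studied rates of convergence of the misclassification probability, or the variant in [7] that uses locally estimated elliptic kernels.
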